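# APPROXIMATE ADDITIVITY IN MINIMAX POINT ESTIMATION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** A sum of real quantities is to be estimated or predicted, each term having its own experiment. The experiments are independent and dominated, but otherwise arbitrary. An estimate is called additive if it is a sum of functions of the separate observations. Suppose that the parameters vary independently and that the loss is a nondecreasing, left-continuous function of the absolute error satisfying a doubling condition. It is shown that some additive estimate is then minimax up to a factor depending only on the doubling constant.

A corresponding result holds for confidence intervals with error probability at most $10^{-3}$. Both results extend to parameters tied by a sparsity or budget constraint, the budget being doubled in the comparison if one term can use more than half of it. For independently varying parameters, the factor in the length of the interval tends to one when the error probability tends to zero and the single terms become small compared with that length. For such parameters, bounded terms and squared error, the factor is at most $21/4$, and for many replications of one experiment the minimax principle leads to unbiased estimation.

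**2. Introduction.** Hodges and Lehmann [1, Section 4] count it against the minimax principle that minimax estimates from independent experiments cannot be added, as unbiased estimates can. The loss may be very large. For a single trial with success probability $p_i$, the minimax estimate under squared error is $\frac12X_i+\frac14$. The sum of $k$ such estimates has risk $k^2/16$ when all $p_i=0$, while the risk of $\sum X_i$ never exceeds $k/4$.

In the counterexample of [1], the difference of two binomial probabilities, the minimax estimate is nevertheless additive. Its terms merely fail to be minimax separately. This suggests the question treated here: can one ever gain much by combining independent experiments in a way other than addition?

For linear functionals over convex models there is an established theory, due to Ibragimov and Has'minskii [2], Donoho and Liu [3], and Donoho [4]. Juditsky and Nemirovski [5] showed for a wide class of such models that affine estimates give the shortest confidence intervals up to a factor which tends to 2 at high confidence. Sums of nonlinear functions of the parameters have mostly been treated one model at a time, as in [6, 7, 8].

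Valiant and Valiant [9] used duality to prove that linear estimates are nearly optimal for a class of symmetric functionals of a discrete distribution. The work closest to ours is that of Polyanskiy and Wu [10]. For identical experiments and squared error, they bound the minimax risk of a sum by a $\chi^2$ modulus, the upper bound being attained by an additive estimate. That modulus belongs to the model with random parameters and includes the fluctuation of the sum itself. It does not give the order of the risk when this fluctuation dominates, as it does when the parameters are observed almost exactly.

The theorems below compare the two minimax risks directly, with no remainder term. They allow unlike experiments, prediction, and losses which are not convex, and at high confidence they give the exact constant.

For $i=1,\dots,k$ let $(X_i,Y_i)$ have distribution $P_{\theta_i}$, $\theta_i\in\Omega_i$, the pairs being independent. The variable $X_i$ takes values in any measurable space and is observed, while $Y_i$ is real. *We assume throughout that the distributions of $X_i$ are dominated by a $\sigma$-finite measure $\mu_i$.* We wish to predict
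$$S=Y_1+\cdots+Y_k,$$
knowing that $\theta=(\theta_1,\dots,\theta_k)$ lies in a set $\Theta\subset\prod\Omega_i$. Estimation is the case $Y_i=g_i(\theta_i)$. Sums of the form $\sum u(X_i,\theta_i)$, studied for instance in [11], are also included.

An estimate $T$ may be randomized, that is, it may depend on $X=(X_1,\dots,X_k)$ and on an independent auxiliary variable. An *additive* estimate is a nonrandomized one of the form $f=\sum f_i(X_i)$. For a loss function $W$ put
$$R_W(\Theta)=\inf_T\sup_{\theta\in\Theta}E_\theta W(|T-S|),$$
and let $R_W^{\rm add}(\Theta)$ be the same infimum over additive estimates.

Sets $\Theta$ which are not products are handled by the following notion. All priors have finite support. Fix a point $\theta^\circ\in\Theta$. If $\pi$ is a prior on $\Theta$ with marginals $\pi_i$, let $\pi^t$ be the prior under which the $\theta_i$ are independent, each being drawn from $\pi_i$ with probability $t$ and set equal to $\theta_i^\circ$ otherwise.

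DEFINITION. Let $0<\tau\le1$. A set $\Theta'\subset\prod\Omega_i$ is a *$(\tau,\eta)$-envelope* of $\Theta$ if, for some choice of $\theta^\circ$,
$$\pi^\tau(\theta\notin\Theta'\mid\theta_i)\le\eta\quad\text{for every prior }\pi\text{ on }\Theta\text{ and every }i. \tag{2.1}$$

For $t\le\tau$ each $\pi^t$ equals $\tilde\pi^\tau$, where $\tilde\pi$ is a mixture of $\pi$ and the point $\theta^\circ$. Hence (2.1) also holds with $t$ in place of $\tau$.

*Example.* A product set is its own $(1,0)$-envelope. Next let
$$\Theta(c)=\Big\{\theta:\sum c_i(\theta_i)\le c\Big\},\qquad c>0,\quad c_i\ge0,\quad c_i(\theta_i^\circ)=0 .$$
The inequalities of Markov and Chebyshev, applied to $\sum_{j\ne i}c_j(\theta_j)$, give the following.

(i) $\Theta(2c)$ is a $(\frac1{100},\frac1{100})$-envelope of $\Theta(c)$.

(ii) If all $c_i\le c/2$, then $\Theta(c)$ is its own $(\frac1{200},\frac1{100})$-envelope.

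(iii) If $0<\eta<1$ and all $c_i\le\eta^3c/4$, then $\Theta(c)$ is its own $(1-\eta,\eta)$-envelope.

Thus (i) covers weighted $\ell_p$ balls for every $0<p<\infty$, and (ii) covers the vectors with at most $s$ nonzero coordinates, $s\ge2$.

THEOREM 2.1. *Let $W:[0,\infty)\to[0,\infty)$ be nondecreasing and left-continuous, with $W(2u)\le KW(u)$ for all $u$, where $K\ge1$. If $\Theta'$ is a $(\tau,\frac1{100})$-envelope of $\Theta$, then*
$$R_W^{\rm add}(\Theta)\le C(K,\tau)\,R_W(\Theta'),$$
*where $C(K,\tau)$ depends on nothing else. In particular, $R_W\le R_W^{\rm add}\le C(K,1)R_W$ on every product set.*

This applies to every power $u^s$, $s>0$, and to bounded losses such as $\min(u^2,1)$.

THEOREM 2.2. *Let $\Theta'$ be a $(\tau,\frac1{100})$-envelope of $\Theta$, let $0<\varepsilon\le10^{-3}$ and $r\ge0$, and suppose that some estimate satisfies*
$$P_\theta(|T-S|>r)\le\varepsilon\quad\text{for all }\theta\in\Theta'. \tag{2.2}$$
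*Then some additive estimate satisfies $P_\theta(|f-S|>Cr/\tau)\le10\varepsilon/\tau$ for all $\theta\in\Theta$, where $C$ is an absolute constant.*

THEOREM 2.3. *For every $\gamma>0$ there is an $\eta>0$, depending only on $\gamma$, with the following property. Let $\Theta'$ be a $(1-\eta,\eta)$-envelope of $\Theta$, let (2.2) hold with $0<\varepsilon\le\eta$, and let $|Y_i|\le\eta r$ for all $i$. Then some additive estimate satisfies*
$$P_\theta\big(|f-S|>(1+\gamma)r\big)\le\varepsilon\quad\text{for all }\theta\in\Theta .$$

The constants obtained in Theorems 2.1 and 2.2 are large, and the estimates are not found in closed form. Section 7 gives a small constant for squared error. It also shows that Theorem 2.1 needs both a factor greater than one and some restriction on the growth of $W$.

The estimate is built in two steps, the first controlling gross errors in single terms and the second correcting the accumulated bias. Both use the minimax theorem of Fan [12] in the following form.

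LEMMA 2.4. *Let $\{F_\alpha\}$ be convex, lower semicontinuous functions, with values in $(-\infty,\infty]$, on a compact convex subset of a locally convex space. If every finite convex combination of the $F_\alpha$ is at most $c$ at some point, then there is a point at which all the $F_\alpha$ are at most $c$.*

Infinite values cause no difficulty, since each $F_\alpha$ may be replaced by the family of its continuous affine minorants.

**3. Randomization and gross errors.** In this section and the next, $\Theta'$ is a $(\tau,\frac1{100})$-envelope of $\Theta$. The function $w$ is nondecreasing and left-continuous, equal to 0 on $[0,r]$ and at least 1 on $(r,\infty)$. We assume that an estimate $T$ satisfies
$$E_\theta\,w(|T-S|)\le\varepsilon\quad\text{for all }\theta\in\Theta',\qquad 0<\varepsilon\le10^{-3}. \tag{3.1}$$
This implies (2.2).

LEMMA 3.1. *There are real measurable functions $m_i$ such that $j(\theta)=\sum_iE_\theta\,w(|Y_i-m_i(X_i)|/4)$ satisfies*
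$$\tau j(\theta)+(1-\tau)j(\theta^\circ)\le8\varepsilon\quad\text{for all }\theta\in\Theta. \tag{3.2}$$

PROOF. Fix a prior $\pi$ on $\Theta$. Draw $\theta$ from $\pi^\tau$, and then draw the pairs $(X_i,Y_i)$. For each $i$ draw $(\theta_i',Y_i')$ afresh from the conditional distribution of $(\theta_i,Y_i)$ given $X_i$. The $k$ quintuples so obtained are independent, and $(\theta',X,Y')$ is distributed as $(\theta,X,Y)$.

The differences $D_i=Y_i-Y_i'$ are independent and symmetric. With $S'=\sum Y_i'$, their sum $D=S-S'$ satisfies
$$P(|D|>2r)\le2P(|T-S|>r)\le2(\varepsilon+0.01)\le0.022 .$$
By Lévy's inequalities [13, Proposition 2.3], each of the events $\{\max_l|D_l|>2r\}$ and $\{|D-D_i|>2r\}$ has probability at most $2P(|D|>2r)$.

Let $A_i$ be the event that $\theta,\theta'\in\Theta'$, that $|D-D_i|\le2r$, and that $|D_l|\le2r$ for all $l\ne i$. By (2.1) and independence, its conditional probability given the $i$th quintuple is at least $1-0.02-0.088>\frac12$. The events $A_i\cap\{|D_i|>4r\}$ are disjoint, and on the $i$th of them
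$$\max(|T-S|,|T-S'|)\ge|D|/2\ge|D_i|/4 .$$
Since $w(|D_i|/4)=0$ unless $|D_i|>4r$, it follows that
$$\tfrac12\sum_iE\,w(|D_i|/4)\le E[w(|T-S|);\theta\in\Theta']+E[w(|T-S'|);\theta'\in\Theta']\le2\varepsilon. \tag{3.3}$$

Now $Y_i'$ is a randomized estimate of $Y_i$ based on $X_i$ alone. Define $j$ for randomized estimates in the same way as for the $m_i$. Then (3.3) says that for each $\pi$ there are randomized estimates for which the $\pi$-average of the left side of (3.2) is at most $4\varepsilon$.

To remove the dependence on $\pi$, admit the values $\pm\infty$ as estimates, with loss $\sup w$. The Markov kernels $\nu(x,dv)$ into $[-\infty,\infty]$, taken modulo $\mu_i$-null sets, form a convex set. As is standard in decision theory (see [14]), it is compact in the topology generated by the maps
$$\nu\mapsto\iint a(x)b(v)\,\nu(x,dv)\,\mu_i(dx),\qquad a\in L^1(\mu_i),\quad b\in C[-\infty,\infty].$$
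The risk for a loss $c(y)b(v)$, with $c$ bounded and measurable, is one of these maps. By the Stone–Weierstrass theorem the risk is therefore continuous for every continuous loss of compact support on $\mathbb R\times[-\infty,\infty]$. Our loss is nonnegative and lower semicontinuous, hence an increasing limit of such losses, and so its risk is lower semicontinuous. Lemma 2.4 now gives kernels $\nu_i$ for which (3.2) holds with $4\varepsilon$ on the right, for all $\theta$ at once.

Let $m_i(x)$ be the least median of $\nu_i(x,\cdot)$. Whatever $y$ may be, the randomized estimate incurs with probability at least $\frac12$ a loss no smaller than that of $m_i(x)$. Passing to $m_i$ therefore at most doubles the risk. Infinite values of $m_i$ may be replaced by 0 without increasing the loss. ∎

**4. Correction of the bias.** We write $I(Q,P)$ for the Kullback–Leibler information and $QZ$ for the expectation of $Z$ under $Q$. We shall use three standard properties of $I$ (see [15]). It is jointly convex. If $P=\prod P_i$ and $Q$ has marginals $Q_i$, then $\sum I(Q_i,P_i)\le I(Q,P)$. Finally, for bounded $Z$,
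$$QZ\le I(Q,P)+\log Pe^Z. \tag{4.1}$$

Let $U_i$ be a function of $(X_i,Y_i)$ which is bounded under each $\theta_i$. Let $U=\sum U_i$ and $L>0$.

DEFINITION. An *$L$-pair* consists of two priors $\pi^+,\pi^-$ on $\Theta$ and of distributions $Q_i^\pm$ for $(\theta_i,X_i,Y_i)$, with $\theta_i$-marginals $\pi_i^\pm$, such that
$$\sum_iI(Q_i^\pm,P_i^\pm)\le L$$
for each sign. Here $P_i^\pm$ is the distribution of $(\theta_i,X_i,Y_i)$ in the model with prior $\pi_i^\pm$. We put
$$\Delta=\sum_i(Q_i^-U_i-Q_i^+U_i),\qquad d=\sum_id_i,$$
where $d_i=\sup_A|Q_i^+(X_i\in A)-Q_i^-(X_i\in A)|$.

The next lemma uses no assumption on $\Theta$. It is a duality argument of the kind found in [5, 10].

LEMMA 4.1. *Let $\rho,B\ge0$. If $\Delta\le2\rho+2Bd$ for every $L$-pair, then there is an additive $h$ such that*
$$P_\theta\big(|h-U|>(2s-1)\rho\big)\le2e^{-sL}\quad\text{for all }\theta\in\Theta,\ s\ge1 .$$

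PROOF. Let $\mathcal N$ be the set of systems $Q=(\theta;Q_1,\dots,Q_k)$ in which $\theta\in\Theta$, each $Q_i$ is a distribution for $(X_i,Y_i)$, and $\sum I(Q_i,P_{\theta_i})\le L$. Put
$$b_h(Q)=\sum_iQ_i(h_i-U_i).$$
This is a continuous affine function on the weak\* compact set of all $(h_1,\dots,h_k)\in\prod L^\infty(\mu_i)$ with $|h_i|\le B$.

Consider the functions $b_h(Q)-b_h(Q')$, with $Q,Q'\in\mathcal N$. By the convexity of $I$, a finite convex combination of them has the form $\Delta+\sum(Q_i^+-Q_i^-)h_i$ for some $L$-pair. Its minimum over $h$ is $\Delta-2Bd\le2\rho$. Lemma 2.4 gives an $h$ for which $b_h$ varies by at most $2\rho$ over $\mathcal N$. After adding a constant to $h_1$ we have
$$|b_h(Q)|\le\rho\quad\text{for all }Q\in\mathcal N. \tag{4.2}$$

Suppose that the event $\{h-U>(2s-1)\rho\}$ has $P_\theta$-probability greater than $e^{-sL}$. The conditional distribution given this event has information less than $sL$ relative to $P_\theta$. Its marginals $Q_i$ therefore satisfy $\sum I(Q_i,P_{\theta_i})\le sL$, and the mixtures $s^{-1}Q_i+(1-s^{-1})P_{\theta_i}$ form a member of $\mathcal N$. At this member $b_h$ exceeds
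$$s^{-1}(2s-1)\rho-(1-s^{-1})\rho=\rho,$$
contrary to (4.2). The lower tail is treated in the same way. ∎

LEMMA 4.2. *Let $G$ be a sum of independent variables, each at most $b$ in absolute value. If $P(|G|>c)\le p\le\frac18$, then $EG\le c+6\sqrt p\,(c+b)$.*

PROOF. Let $\sigma^2$ be the variance of $G$, and let $G^*$ be the difference of two independent copies of $G$. Then $E(G^*)^2=2\sigma^2$ and $E(G^*)^4\le12\sigma^4+8b^2\sigma^2$. If $\sigma>5(c+b)$, the Paley–Zygmund inequality gives
$$2p\ge P(|G^*|>2c)\ge P\big((G^*)^2>\tfrac2{25}\cdot2\sigma^2\big)\ge\frac{(23/25)^2}{3+2/25}>\frac14,$$
which is impossible. Hence $\sigma\le5(c+b)$. The one-sided Chebyshev inequality gives $EG\le c+\sigma\sqrt{p/(1-p)}$, and the assertion follows. ∎

To bound $\Delta$ we use the following construction. Let $\Theta'$ be any $(\tau,\eta)$-envelope of $\Theta$, let $T_0$ be an estimate of $U$, and fix an $L$-pair and a number $0<t\le\tau$. Independently for each $i$, toss a coin $\kappa_i$ with $P(\kappa_i=1)=t$, and generate two triples $\omega_i^\pm=(\theta_i^\pm,X_i^\pm,Y_i^\pm)$ as follows.

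(i) If $\kappa_i=1$, the triples have distributions $Q_i^+$ and $Q_i^-$, and $X_i^+=X_i^-$ outside an exceptional event of probability $d_i$. This is achieved by coupling the $X_i^\pm$ maximally and then drawing the other coordinates from their conditional distributions.

(ii) If $\kappa_i=0$, the triples coincide, their parameter is $\theta_i^\circ$, and $(X_i,Y_i)$ has distribution $P_{\theta_i^\circ}$.

Compute $T_0^\pm$ from $X^\pm$ with a common auxiliary variable, and denote the distribution of all these variables by $\mathbf Q$. The sum $G=\sum(U_i^--U_i^+)$ has independent terms and expectation $t\Delta$. Put
$$E^\pm=\{\theta^\pm\in\Theta',\ |T_0^\pm-U^\pm|>r\}.$$
Let $F$ be the event that $\theta^+$ or $\theta^-$ lies outside $\Theta'$, or that an exceptional event occurs. Since $\theta^\pm$ has distribution $(\pi^\pm)^t$,
$$\mathbf Q(F)\le2\eta+td,\qquad\text{and}\quad|G|\le2r\ \text{ outside }E^+\cup E^-\cup F. \tag{4.3}$$

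For each sign, the *reference distribution* of $(\kappa,\omega^\pm)$ and the auxiliary variable is the one obtained on replacing $Q_i^\pm$ by $P_i^\pm$. Under it $\omega^\pm$ follows the model with prior $(\pi^\pm)^t$. The actual distribution has information at most $tL$ relative to it.

THEOREM 4.3. *Under the assumptions of Section 3 there is an additive $f$ whose error can be written as $f-S=H-\sum J_i$. Here $J_i$ is a function of $(X_i,Y_i)$ which is either zero or greater than $4r$ in absolute value, and for all $\theta\in\Theta$ and $s\ge1$,*
$$P_\theta(|H|>6000\,sr/\tau)\le2\varepsilon^s,\qquad\sum_iE_\theta\,w(|J_i|/4)\le8\varepsilon/\tau. \tag{4.4}$$

PROOF. Take the $m_i$ from Lemma 3.1 and put $Z_i=Y_i-m_i(X_i)$. Let $U_i=Z_i$ if $|Z_i|\le4r$ and $U_i=0$ otherwise, and let $J_i=Z_i-U_i$. The second bound in (4.4) follows from (3.2).

Put $T_0=T-\sum m_i(X_i)$ and $L=\log(1/\varepsilon)$. For a given $L$-pair apply the construction with
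$$t=\min\{\tau/250,\ 1/(100d)\}.$$
Under either reference distribution, (3.2) shows that the expected number of nonzero $J_i$ is at most $8\varepsilon$. When all $J_i$ vanish, $T_0-U=T-S$. Hence $E^\pm$ has reference probability at most $9\varepsilon$. Applying (4.1) to $L/4$ times the indicator of $E^\pm$, we get
$$\mathbf Q(E^\pm)\le4t+36\,\varepsilon^{3/4}/L\le0.016+0.030 .$$
By (4.3), therefore, $\mathbf Q(|G|>2r)\le0.092+0.03<\frac18$.

The terms of $G$ are bounded by $8r$, so that Lemma 4.2 gives $t\Delta\le24r$. Thus
$$\Delta\le24r\,(250/\tau+100d).$$
Lemma 4.1 applies with $\rho=3000r/\tau$ and $B=1200r$. Take $f=\sum m_i+h$ and $H=h-U$. ∎

**5. General loss functions.** The first two theorems now follow from suitable choices of $w$.

PROOF OF THEOREM 2.2. Let $w$ be the indicator of $(r,\infty)$. By (4.4) with $s=1$, the probability that $|f-S|>6000r/\tau$ is at most $2\varepsilon+8\varepsilon/\tau$. ∎

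PROOF OF THEOREM 2.1. We may assume that $R_W(\Theta')$ is finite. Let $M>R_W(\Theta')$, and let $T$ have risk at most $M$ on $\Theta'$. Then $W(0)\le M$. Put
$$r=\sup\{u:W(u)\le1000M\}.$$
If $r=\infty$, every estimate has risk at most $1000M$. Otherwise $W(r)\le1000M$, by left-continuity. Let $w$ equal $W/(1000M)$ on $(r,\infty)$ and zero elsewhere. Then (3.1) holds with $\varepsilon=10^{-3}$, and we take $f$ from Theorem 4.3.

With $q=\log_2K$ we have $W(su)\le Ks^qW(u)$ for $s\ge1$. Also
$$W(|f-S|)\le KW(|H|)+KW\Big(\Big|\sum J_i\Big|\Big).$$
If $r>0$, then $W(|H|)\le KW(r)\max(1,|H|/r)^q$. By (4.4) its expectation is at most $M$ times a constant depending on $K$ and $\tau$. If $r=0$, then (4.4) shows that $H=0$ almost surely, and the same conclusion holds.

Let $N_i$ be the number of nonzero $J_l$ with $l\ne i$. Considering the largest of the $|J_i|$, we obtain
$$W\Big(\Big|\sum J_i\Big|\Big)\le W(0)+1000MK\sum_i(4+4N_i)^q\,w(|J_i|/4).$$
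The variable $N_i$ is independent of $J_i$. It is a sum of independent indicators with total expectation at most $1/\tau$, so that $E_\theta e^{N_i}\le e^{2/\tau}$. Hence $E_\theta(4+4N_i)^q$ is bounded in terms of $K$ and $\tau$. The second bound in (4.4) now shows that $f$ has risk at most $C(K,\tau)M$ on $\Theta$. Let $M$ decrease to $R_W(\Theta')$. ∎

**6. High confidence.** To obtain the factor one we must take $t$ near 1, and (4.1) is then too weak. We shall instead make the logarithm of the likelihood ratio concentrate, by altering a bounded expected number of coordinates.

PROOF OF THEOREM 2.3. Choose $0<\alpha\le\frac1{88}$ so that
$$\frac{1+40\sqrt\alpha}{1-\alpha}\le1+\frac\gamma2,$$
and put $N=2/\alpha^3$. We take $\eta\le\min\{\alpha,\gamma/(2N)\}$, and shall decrease $\eta$ further in a way depending only on $\alpha$. Let $U_i=Y_i$, $T_0=T$ and $L=\log(2/\varepsilon)\ge\log(2/\eta)$. For a given $L$-pair apply the construction of Section 4 with $t=\min\{1-\alpha,\eta/d\}$.

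Let $z_i^\pm=dQ_i^\pm/dP_i^\pm$ and $\Phi(z)=z\log z-z+1\ge0$, so that $I(Q_i^\pm,P_i^\pm)=P_i^\pm\Phi(z_i^\pm)$. We have
$$\Phi(z)\ge z(\log z-1),\qquad z\log^2z\le(2+\log^+z)\,\Phi(z). \tag{6.1}$$
The second inequality follows by comparing derivatives on either side of $z=1$.

Put $a=1+\alpha^3L$. Call the coordinate $i$ *wild* if $\kappa_i=1$ and either $z_i^+(\omega_i^+)$ or $z_i^-(\omega_i^-)$ exceeds $e^a$. Let $q_i$ be the probability of this, given $\kappa_i=1$. The first inequality in (6.1) gives
$$\sum q_i\le2L/(a-1)=N .$$
Whenever a coordinate is wild, reset $\kappa_i$ to 0 and draw that coordinate anew by rule (ii). Call the resulting distribution $\tilde{\mathbf Q}$. The coordinates remain independent, and
$$\frac{d\tilde{\mathbf Q}}{d\mathbf Q}\le\prod_i\Big(1+\frac{tq_i}{1-t}\Big)\le e^{N/\alpha}. \tag{6.2}$$

Let $\xi^\pm$ be the sum of $\log z_i^\pm(\omega_i^\pm)$ over the $i$ with $\kappa_i=1$. It is the logarithm of the likelihood ratio of $(\kappa,\omega^\pm)$ under $\mathbf Q$ to the reference distribution. Since $E^\pm$ has reference probability at most $\varepsilon=2e^{-L}$,
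$$\mathbf Q\big(E^\pm,\ \xi^\pm\le(1-\alpha/2)L\big)\le2e^{-\alpha L/2}. \tag{6.3}$$

Under $\tilde{\mathbf Q}$ the terms of $\xi^\pm$ are independent and at most $a$. By (6.1) the variance of $\xi^\pm$ is at most $(2+a)L$. Its expectation under $\mathbf Q$ is at most $tL$, and the resetting can increase it only by removing negative terms. By (6.1) the negative part of $\log z_i^\pm$ has second moment at most $2I(Q_i^\pm,P_i^\pm)$ under $Q_i^\pm$. By the Schwarz inequality the increase is therefore at most
$$\sum_i\big(2q_i\,I(Q_i^\pm,P_i^\pm)\big)^{1/2}\le\sqrt{2NL}.$$
If $\eta$ is small enough, so that $L$ is large, Chebyshev's inequality gives
$$\tilde{\mathbf Q}\big(\xi^\pm>(1-\alpha/2)L\big)\le\frac{(3+\alpha^3L)L}{(\alpha L/2-\sqrt{2NL})^2}\le5\alpha. \tag{6.4}$$
Combining (4.3) and (6.2)–(6.4), we have, again for small $\eta$,
$$\tilde{\mathbf Q}(E^+\cup E^-\cup F)\le10\alpha+e^{N/\alpha}\big(4e^{-\alpha L/2}+3\eta\big)\le11\alpha\le\tfrac18. \tag{6.5}$$

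The terms of $G$ are bounded by $2\eta r$, and the expectation of $G$ under $\tilde{\mathbf Q}$ is at least $t(\Delta-2\eta rN)$. By (4.3), (6.5) and Lemma 4.2, this expectation is at most $2r(1+40\sqrt\alpha)$. Hence
$$\Delta\le2\eta rN+2r(1+40\sqrt\alpha)\Big(\frac1{1-\alpha}+\frac d\eta\Big)\le2(1+\gamma)r+2Bd,$$
where $B=r(1+40\sqrt\alpha)/\eta$. Lemma 4.1 with $s=1$ completes the proof. ∎

The proof also identifies the minimax length. For bounded additive $h$ let $\rho(h)=\sup_{\mathcal N}|b_h|$, a convex function of $h$. The argument following (4.2) shows that $h$ errs by more than $\rho(h)$ with probability at most $\varepsilon$, and we have just proved that $\inf\rho(h)\le(1+\gamma)r$. Suppose that $\Theta'=\Theta$, and that the hypotheses of Theorem 2.3 hold for every $r$ above the minimax half-length. The convex problem of minimizing $\rho(h)$ then gives that half-length within the factor $1+\gamma$.

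The method also applies to linear functionals over convex families, where no bound on the terms is needed.

THEOREM 6.1. *Let the $\Omega_i$ and $\Theta$ be convex, and let both $Y_i=g_i(\theta_i)$ and the distribution of $X_i$ be affine functions of $\theta_i$. Then, with $\Theta'=\Theta$ and no envelope assumption, Theorems 2.1 and 2.2 hold with $\tau=1$, and Theorem 2.3 holds without the bound on the $Y_i$.*

PROOF. Fix any $\theta^\circ\in\Theta$, and take $m_i=0$, $J_i=0$, $U_i=Y_i$ and $T_0=T$. Write $S(\theta)=\sum g_i(\theta_i)$. For an $L$-pair, the barycenter $\bar\theta^\pm$ of $(\pi^\pm)^t$ lies in $\Theta$. Under the reference distribution $X^\pm$ is distributed as under $\bar\theta^\pm$, and
$$S(\bar\theta^-)-S(\bar\theta^+)=t\Delta .$$

Redefine $E^\pm$ as $\{|T^\pm-S(\bar\theta^\pm)|>r\}$, and $F$ as the event that an exceptional event occurs. Then $E^\pm$ has reference probability at most $\varepsilon$, and $\mathbf Q(F)\le td$. With the same choices of $t$ as before, the bounds on the probability of $E^+\cup E^-\cup F$ in the proof of Theorem 4.3 and in (6.5) remain valid. This union thus has a nonempty complement, and at any point of the complement we find $t\Delta\le2r$. This inequality replaces the use of Lemma 4.2, and the rest of each proof is unchanged. ∎

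A sample of size $k$ from a member $P$ of a convex dominated family is the case $\theta=(P,\dots,P)$, $Y_i=g(P)/k$, with $g$ affine. For such problems the limiting factor 2 of [5] is thus replaced by 1, uniformly in the family, the functional and the sample size.

**7. Squared error and unbiased estimation.** In this section $\Theta=\prod\Omega_i$, the loss is squared error, and $|Y_i|\le b$ for some finite $b$. For a function $f_i$ of $X_i$ put
$$V_i(f_i)=\sup_{\theta_i}\operatorname{Var}_{\theta_i}(f_i-Y_i),\qquad B_i(f_i)=\sup_{\theta_i}|E_{\theta_i}(f_i-Y_i)| .$$
The following proof averages the projection of Hájek [16] along a segment of priors.

THEOREM 7.1. *If some estimate has maximum risk at most $M$, and $0<a<1$, then there are $f_i$ with*
$$\sum V_i(f_i)\le\frac Ma,\qquad\sum B_i(f_i)\le\frac{\sqrt M}{1-a}. \tag{7.1}$$
*Consequently*
$$R\le R^{\rm add}\le\inf_{f_1,\dots,f_k}\Big\{\sum V_i(f_i)+\Big(\sum B_i(f_i)\Big)^2\Big\}\le\frac{21}4R .$$

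PROOF. By Theorems 4.1 and 3.2 of [1] we may take the given estimate $T$ to be nonrandomized, with $|T|\le kb$.

Let $\pi^0,\pi^+,\pi^-$ be priors, and let $P_i^0,P_i^+,P_i^-$ be the corresponding distributions of $(X_i,Y_i)$. For $0\le u\le1$ let $E_u$ refer to independent pairs with distributions
$$aP_i^0+(1-a)\{uP_i^++(1-u)P_i^-\}.$$
Since $\Theta$ is a product, $E_u(T-S)^2\le M$. Thus $\beta(u)=E_u(T-S)$ satisfies $|\beta(u)|\le\sqrt M$.

Let $f_{i,u}(x)$ be the expectation of $T-\sum_{l\ne i}Y_l$ over the other pairs, with $X_i$ held at $x$. Then $E_u(T-S\mid X_i,Y_i)=f_{i,u}-Y_i$. Bessel's inequality and differentiation of the product measure give
$$\sum_i\operatorname{Var}_u(f_{i,u}-Y_i)\le M,\qquad\beta'(u)=(1-a)\sum_i(P_i^+-P_i^-)(f_{i,u}-Y_i).$$
Put $f_i=\int_0^1f_{i,u}\,du$, so that $|f_i|\le2kb$. Variance is concave in the distribution and convex in the variable, and hence
$$\int\sum_i\operatorname{Var}_{\theta_i}(f_i-Y_i)\,d\pi^0\le\frac Ma,\qquad\sum_i(P_i^+-P_i^-)(f_i-Y_i)\le\frac{2\sqrt M}{1-a}. \tag{7.2}$$

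On the weak\* compact set $|f_i|\le2kb$ consider the convex, lower semicontinuous functions
$$\operatorname{Var}_\theta(f-S)-\frac Ma\qquad\text{and}\qquad E_\theta(f-S)-E_{\theta'}(f-S)-\frac{2\sqrt M}{1-a},\qquad\theta,\theta'\in\Theta .$$
By (7.2) every finite convex combination of them is somewhere nonpositive. By Lemma 2.4 they are all nonpositive at one point. Add a constant to each $f_i$ so as to center the range of its bias. Since the $\theta_i$ vary independently, (7.1) follows. The last assertion is obtained by taking $a=\frac13$. ∎

Hodges and Lehmann remark that unbiasedness is hard to justify in a systematic theory. For sums it follows from the minimax principle itself. Related information bounds for mixture models are given in [11, 17].

COROLLARY 7.2. *Let the $k$ experiments be replications of one experiment $(X,Y)$, with bounded $Y$ and independently varying parameters, and let $R_k$ be the minimax risk for the sum. Then*
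$$\lim_{k\to\infty}\frac{R_k}k=V^*:=\inf\{V(f):E_\theta f(X)=E_\theta Y\text{ for all }\theta\},$$
*where $V^*=\infty$ if no unbiased estimate has bounded error variance. If $V^*$ is finite, it is attained by some $f$, and $\sum f(X_i)$ is asymptotically minimax.*

PROOF. Clearly $R_k\le kV^*$. Suppose that $R_k/k\to v<\infty$ along a subsequence. Apply (7.1) with $M=R_k+1$ and $a=1-k^{-1/4}$, and let $\bar f_k$ be the average of the $k$ functions obtained. By convexity, $V(\bar f_k)\le v+o(1)$ and $B(\bar f_k)\to0$.

A dominated family is dominated by a countable mixture $\mu$ of its members [18]. The $\bar f_k$ are bounded in $L^2(\mu)$, so suitable convex combinations of the tails of this sequence converge $\mu$-almost everywhere to some $f$. Under each $\theta$ these combinations are bounded in $L^2$, hence uniformly integrable, and therefore $f$ is unbiased. Fatou's lemma gives $V(f)\le v$. Thus $V^*\le V(f)\le v$, which proves all the assertions. ∎

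*Example.* Let $X_i$ be normal with mean $\theta_i$ and variance $\sigma^2/k$, where $|\theta_i|\le1/k$, and let $Y_i=\theta_i$. Then $\sum X_i$ is normal with mean $S\in[-1,1]$ and variance $\sigma^2$.

For an additive $f$ of finite risk let $2c$ be the difference of its expectations at the points $\pm(1/k,\dots,1/k)$. At one of these points its bias is at least $|1-c|$ in absolute value. The Schwarz inequality, applied in each coordinate to $f_i$ and the likelihood ratio, shows that at both points its variance is at least
$$\frac{4c^2}{k\,(e^{4/(k\sigma^2)}-1)}=c^2\sigma^2(1+o(1)),\qquad k\to\infty .$$
Hence $R^{\rm add}\ge\sigma^2/(1+\sigma^2)-o(1)$. The limit is the minimax linear risk for a bounded normal mean, which for suitable $\sigma$ exceeds the minimax risk by more than 20 percent [19]. The factor in Theorems 2.1 and 7.1 therefore cannot be one.

In the same model take $W(u)=u^2$ for $u\le2$ and $W(u)=\infty$ for $u>2$. The sum $\sum X_i$, truncated to $[-1,1]$, has risk at most $\sigma^2$. For an additive estimate of finite risk, the essential oscillations of the $f_i$ add up to at most 4. The distance in variation between the two extreme distributions of $X_i$ tends to zero as $k\to\infty$, so that $c\to0$ and the maximum risk is at least $1-o(1)$. Since $\sigma$ is arbitrary, the ratio $R_W^{\rm add}/R_W$ is unbounded for this loss.
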